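# Total variation convergence of OT-Flow, with sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** OT-Flow is a generative model in which the terminal constraint of dynamic optimal transport is replaced by a KL penalty of weight $\alpha$. Jing and Li proved that on a bounded domain its minimizers converge to optimal transport weakly and along subsequences as $\alpha\to\infty$. We prove that on any convex domain, bounded or not, the whole family of densities and momenta converges in total variation. This holds for all absolutely continuous marginals with finite second moments, and also for singular data when the target is log-concave. For a strongly log-concave target, such as the Gaussian, we bound the error for all data. At each intermediate time the density error is $O(\alpha^{-s})$ if the square root of the data density has $s\in(1/2,1]$ derivatives in $L^2$, and this order is optimal. We also let $\alpha$ and the sample size tend to infinity together, with no relation between them.

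**Mathematics Subject Classification:** 49Q22; 68T07

## 1 Introduction

Deep generative models produce samples by transforming a simple distribution into the distribution of the data. Continuous normalizing flows (CNFs) [6] do this with an ODE, and they compute densities as well as samples. A convergence theory for CNFs should therefore control the densities along the flow. This paper provides such a theory for OT-Flow.

A CNF moves the data distribution $\rho_0$ toward a target $\rho_1$, usually the standard Gaussian, by solving
$$\partial_t z=v(z,t),\qquad \partial_t\ell=\nabla\cdot v(z,t),\qquad z(x,0)=x,\quad \ell(x,0)=0 .$$
The density $\varrho_t$ of the flow satisfies $\log\varrho_t(z(x,t))=\log\rho_0(x)-\ell(x,t)$, where $\ell=\log\det\nabla z$. Many velocity fields reach the same target. Finlay et al. [12] and Onken et al. [20] select one by adding a kinetic energy to the loss, which gives the OT-Flow cost
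$$\int_0^1\!\!\int|v_t|^2\,d\varrho_t\,dt+\alpha\,\mathbb{KL}[\varrho_1\|\rho_1].$$
With the constraint $\varrho_1=\rho_1$ in place of the penalty, this is the Benamou–Brenier formulation [3] of optimal transport (OT).

The closest earlier result is that of Jing and Li [16, Theorem 3.1]. On a bounded smooth domain, they show that this cost $\Gamma$-converges to the OT cost and that minimizers converge weakly along subsequences. The minimization is one Wasserstein proximal step [22]. Well-posedness of related proximal models is studied in [14], and the distribution generated by many proximal steps is analyzed in [7]. For Schrödinger bridges, where the dynamics contain diffusion, linear rates in the penalty are proved in [18].

The quantitative stability theory of OT, for example [9, 13, 25], controls maps and plans, but this does not control the Jacobians that enter $\varrho_t$. De Philippis and Figalli [8] proved strong convergence of the derivatives of optimal maps, without a rate, for densities bounded above and below and a convex target domain. Caja-Lopez, Delgadino and Kitagawa [5] obtain Lipschitz stability and linear response for nondegenerate Hölder densities on uniformly convex domains. These hypotheses exclude a Gaussian target and singular data.

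Our analysis has two parts. In the first, we strengthen the theorem of Jing and Li as follows.

- The whole family of minimizers converges in total variation, with no regularity or bounds on the densities (Theorem 3.1).
- For strongly log-concave targets there is an error bound for all data, with constants at most linear in the dimension (Theorem 3.2). The resulting rates $\alpha^{-s}$ are optimal (Theorem 3.3).

We assume a convex domain and an absolutely continuous target. Examples show that convergence in norm can fail without either assumption. In the second part, the data are replaced by $N$ noised samples and we take the joint limit in $N$ and $\alpha$ (Theorem 4.1).

These results cannot come from $\Gamma$-convergence, because they are false for almost minimizers. Let $\rho_0=\rho_1$ be uniform on a cube, cut the cube into $n^d$ subcubes, and let each one shrink by half and expand again. This flow has action $O(n^{-2})$, yet it stays at a fixed total variation distance from the constant flow. We use instead the Monge–Ampère equation satisfied by exact minimizers. The quantitative part builds on an entropy inequality of Kolesnikov [17] and Fang–Nolot [11], and on pointwise Sobolev inequalities in the spirit of [1, 15].

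Section 2 fixes the notation. Section 3 treats the limit $\alpha\to\infty$, and Section 4 the large data limit. Section 5 discusses what remains open.

## 2 Setup and notations

Let $D\subset\mathbb R^d$ be closed and convex with nonempty interior; $D=\mathbb R^d$ is allowed. All marginals are probability measures with finite second moment. We identify an absolutely continuous measure with its density. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities, and $d_H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ for the Hellinger distance. The letter $C$ denotes a universal constant, and subscripts indicate any dependence.

A density $e^{-V}$ is *$\kappa$-log-concave*, $\kappa\ge0$, if $V:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and $V-\frac\kappa2|x|^2$ is convex. The standard Gaussian, and its normalized restriction to $D$, have $\kappa=1$.

Fix $\rho_0,\rho_1$ supported in $D$, with $\rho_1$ absolutely continuous, and put $W=W_2(\rho_0,\rho_1)$. Let $\mathcal H$ be the set of pairs $(\varrho,m)$ such that $\varrho$ is a weakly continuous curve of probability measures on $D$, $\varrho_0=\rho_0$, $m=v\varrho$ has finite mass, and $\partial_t\varrho+\nabla\cdot m=0$ in distributions on $\mathbb R^d\times(0,1)$. This includes the no-flux condition. The OT-Flow problem is
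$$\min_{(\varrho,m)\in\mathcal H}F_\alpha(\varrho,m),\qquad F_\alpha(\varrho,m)=\int_0^1\!\!\int|v_t|^2d\varrho_t\,dt+\alpha\,\mathbb{KL}[\varrho_1\|\rho_1]. \tag{2.1}$$
The OT problem minimizes the first term under the constraint $\varrho_1=\rho_1$.

We use the following classical facts [2, 19, 23]. If $\nu$ is absolutely continuous, there is a unique optimal plan $\pi$ from $\mu$ to $\nu$, and it is concentrated on the subdifferential of a convex function $\phi$. With $e_t(x,y)=(1-t)x+ty$, the *interpolation from $\mu$ to $\nu$* is
$$\varrho_t=(e_t)_\#\pi,\qquad m_t=(e_t)_\#\big((y-x)\pi\big).$$

**(F1)** The interpolation is the only minimizer of the action among curves from $\mu$ to $\nu$, and its action is $W_2^2(\mu,\nu)$. For $0<t\le1$, $\varrho_t$ is absolutely continuous and $m_t=v_t\varrho_t$, where $v_t(e_t(x,y))=y-x$ holds $\pi$-a.e. The same is true at $t=0$ if $\mu$ is absolutely continuous.

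**(F2)** If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, with bounded second moments, then the optimal plans converge weakly to $\pi$.

**(F3)** If $\psi$ is convex, with Alexandrov Hessian $\nabla^2\psi$, then for Borel $g\ge0$,
$$\int_{\{\psi<\infty\}}g(\nabla\psi)\det\nabla^2\psi\,dx\le\int g\,dy. \tag{2.2}$$
If $\mu$ is absolutely continuous too, then $\pi$ is induced by the Brenier map $T=\nabla\phi$, and $A=\nabla^2\phi$ is positive definite $\mu$-a.e. With $T_t=(1-t)\mathrm{Id}+tT$ and $A_t=(1-t)I+tA$,
$$\varrho_t(T_t)\det A_t=\mu\qquad\mu\text{-a.e.},\quad 0\le t\le1. \tag{2.3}$$

From now on $(\rho_t,m_t)$ denotes the interpolation from $\rho_0$ to $\rho_1$. It is supported in $D$ and is the solution of the OT problem.

To measure smoothness, let $\xi$ be a standard Gaussian vector. For $\Phi\in L^2(\mathbb R^d;\mathbb C)$ and a density $f$, put
$$\Omega_\Phi(r)^2=\mathbb E\|\Phi(\cdot+r\xi)-\Phi\|_2^2=2\int(1-e^{-r^2|k|^2/2})|\hat\Phi(k)|^2dk,\qquad \omega_f=\Omega_{\sqrt f}.$$
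The modulus $\omega_f$ is nondecreasing, tends to $0$ as $r\to0$, and satisfies $\omega_f(cr)\le c\,\omega_f(r)$ for $c\ge1$. If $\sqrt f\in H^s$ with $0<s\le1$, then $\omega_f(r)\le Kr^s$ for some $K$. The case $s=1$ is that of finite Fisher information.

## 3 Convergence from OT-Flow to optimal transport in total variation

### 3.1 The minimizers and entropy estimates

We begin with standard properties of a proximal step; compare [2, Chapters 3 and 4].

**Proposition 3.1.** *Problem (2.1) has a unique solution $(\rho^\alpha,m^\alpha)$. It is the interpolation from $\rho_0$ to an absolutely continuous measure $\rho_1^\alpha$, and*
$$W_2^2(\rho_0,\rho_1^\alpha)+\alpha\,\mathbb{KL}[\rho_1^\alpha\|\rho_1]\le W^2. \tag{3.1}$$
*If $\rho_1$ is $\kappa$-log-concave with $\kappa>0$, then*
$$\mathbb{KL}[\rho_1^\alpha\|\rho_1]\le\frac{2W^2}{\kappa\alpha^2}. \tag{3.2}$$

*Proof.* By (F1), the problem reduces to minimizing $W_2^2(\rho_0,\sigma)+\alpha\mathbb{KL}[\sigma\|\rho_1]$ over $\sigma$. This functional is strictly convex and weakly lower semicontinuous, and its sublevel sets are tight. It therefore has a unique minimizer, and comparison with $\sigma=\rho_1$ gives (3.1).

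Let $\sigma_\theta$ be the interpolation from $\rho_1^\alpha$ to $\rho_1$, and let $u=W_2(\rho_1^\alpha,\rho_1)$. We have $W_2(\rho_0,\sigma_\theta)\le W_2(\rho_0,\rho_1^\alpha)+\theta u$. Displacement convexity [2, 19] gives
$$\mathbb{KL}[\sigma_\theta\|\rho_1]\le(1-\theta)\mathbb{KL}[\rho_1^\alpha\|\rho_1]-\tfrac\kappa2\theta(1-\theta)u^2 .$$
Using minimality and letting $\theta\to0$, we get $\alpha\mathbb{KL}[\rho_1^\alpha\|\rho_1]\le2Wu-\frac{\alpha\kappa}2u^2\le2W^2/(\alpha\kappa)$. ∎

In the next two lemmas, $\mu,\mu',\nu,\nu'$ are densities and $\nu=e^{-V}$ is $\kappa$-log-concave with $\kappa\ge0$. The objects $T,A,\varrho_t$ belong to the pair $(\mu,\nu)$, and $T',A',\varrho'_t$ to the pair $(\mu',\nu')$. For positive definite matrices, set
$$\Lambda(A,B)=\operatorname{tr}(A^{-1}B)-d-\log\det(A^{-1}B)\ge0 .$$
The first lemma is a form of the generalized Talagrand inequality in [17, Section 4] and [11]. We include a proof that needs no smoothness.

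**Lemma 3.1.** *Suppose that $\mu\ll\mu'$, and that $\mu'=\mu$ or $\nu'=\nu$. Then*
$$\int\Big(\frac\kappa2|T'-T|^2+\Lambda(A,A')\Big)d\mu\le\mathbb{KL}[\mu\|\mu']+\mathbb{KL}[\nu'\|\nu].$$

*Proof.* Assume the right side is finite. The function
$$k_\theta=\log\mu+V\big((1-\theta)T+\theta T'\big)-\log\det\big((1-\theta)A+\theta A'\big)$$
is convex in $\theta\in[0,1]$. By (2.3), $k_0=0$ and $k_1=\log(\mu/\mu')+\log(\nu'/\nu)(T')$. Hence $\int k_1d\mu$ equals the right side.

By (2.2), $\int e^{-k_\theta}d\mu\le1$. Since $1-e^{-k_\theta}\le k_\theta\le\theta k_1$, it follows that $\int k_\theta\,d\mu\ge0$. Thus $\int(k_1-k_\theta/\theta)\,d\mu\le\int k_1d\mu$. The integrand on the left is nonnegative, and its lower limit as $\theta\to0$ is at least $\frac\kappa2|T'-T|^2+\Lambda(A,A')$. Fatou's lemma finishes the proof. ∎

We now compare the two intermediate densities, each along its own trajectories.

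**Lemma 3.2.** *Let $\lambda=\min(\mu,\mu')$ and $\varepsilon^2=d_H^2(\mu,\mu')+\mathbb{KL}[\nu'\|\nu]$. For $0\le t\le1$,*
$$\kappa\int|T'-T|^2d\lambda\le18\varepsilon^2,\qquad\int\min\Big\{1,\Big|\log\frac{\varrho_t'(T_t')}{\varrho_t(T_t)}\Big|^2\Big\}d\lambda\le Cd\,\varepsilon^2 .$$

*Proof.* We first show that positive definite matrices $A,B$ satisfy
$$\min\{1,|\log\det B_t-\log\det A_t|^2\}\le6d\,\Lambda(A,B). \tag{3.3}$$
Let $L=\log(A^{-1/2}BA^{-1/2})$ and $N_\theta=A^{1/2}e^{\theta L/2}$, so that $N_\theta N_\theta^\top$ joins $A$ to $B$. The $\theta$-derivative of $\log\det((1-t)I+tN_\theta N_\theta^\top)$ is $\operatorname{tr}(LM_\theta)$, where
$$M_\theta=tN_\theta^\top\big((1-t)I+tN_\theta N_\theta^\top\big)^{-1}N_\theta,\qquad0\le M_\theta\le I .$$
Hence $|\log\det B_t-\log\det A_t|\le\sum_i|\log c_i|$, where the $c_i$ are the eigenvalues of $A^{-1}B$.

Put $g(c)=c-1-\log c$. For $c\ge1$ we have $g\ge\frac12\log^2c$. For $c\le1$ we have $|\log c|=g+1-c$ and $g\ge\frac12(1-c)^2$. In both cases $|\log c|\le\sqrt{2g}+g$. So $\sum_i|\log c_i|\le\sqrt{2d\Lambda}+\Lambda$, which implies (3.3).

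Next let $\bar\mu=(\mu+\mu')/2$. From $\log x\le x-1$,
$$\mathbb{KL}[\mu\|\bar\mu]\le\int\frac{(\mu-\mu')^2}{2(\mu+\mu')}\le d_H^2(\mu,\mu'),$$
and the same bound holds for $\mu'$. Let $S$ and $S'$ be the Brenier maps from $\bar\mu$ to $\nu$ and from $\mu'$ to $\nu$. Lemma 3.1 applies to $(T,S)$ with base $\mu$, and to $(S',S)$ and $(S',T')$ with base $\mu'$. Each right side is at most $\varepsilon^2$. The triangle inequality in $L^2(\lambda)$ gives the first claim. Together with (3.3), it also gives
$$\int\min\{1,|\log\det A'_t-\log\det A_t|^2\}\,d\lambda\le54d\,\varepsilon^2.$$
Finally, $\sqrt\lambda\,|\log(\mu'/\mu)|\le2|\sqrt{\mu'}-\sqrt\mu|$, so the second claim follows from (2.3). ∎

For singular data we restart the flow at a small positive time. If $0<\tau<t$, then $\rho_\tau$ is absolutely continuous, and $\rho_t$ is the interpolant from $\rho_\tau$ to $\rho_1$ at time $t_\tau=(t-\tau)/(1-\tau)\le t$. Let $\rho_t^{\alpha,\tau}$ be the interpolant from $\rho_\tau$ to $\rho_1^\alpha$ at time $t_\tau$. By (F2) it converges weakly to $\rho_t^\alpha$ as $\tau\to0$, so
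$$\|\rho_t^\alpha-\rho_t\|\le\liminf_{\tau\to0}\|\rho_t^{\alpha,\tau}-\rho_t\|. \tag{3.4}$$

### 3.2 Convergence of densities and momenta

We need two facts from measure theory. The second is a variant of an argument in [8, Lemma 4.1].

**Lemma 3.3.** *Let $f$ be a probability density.*

*(i) Let $f_n$ be probability densities with $f_n\to f$ in $L^1$, and suppose that $(\mathrm{Id},v_n)_\#f_n\to(\mathrm{Id},v)_\#f$ weakly. Then $v_n\to v$ in $f$-measure. If also $\sup_n\int|v_n|^2f_n<\infty$, then $\|v_nf_n-vf\|\to0$.*

*(ii) Let $S_n\to S$ in $f$-measure, where $S_\#f$ is absolutely continuous and*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\sup_{|E|\le\eta}f(S_n\in E)=0. \tag{3.5}$$
*If $g_n\to g$ in $L^1$, then $g_n(S_n)\to g(S)$ in $f$-measure.*

*Proof.* (i) The measures $(\mathrm{Id},v_n)_\#f$ have the same weak limit. By Lusin's theorem, some continuous $\tilde v$ equals $v$ outside a set of small $f$-measure. Testing with $\min\{1,|y-\tilde v(x)|\}$ gives convergence in measure. If $\Pi_R$ is the projection onto the ball of radius $R$, then $\Pi_R(v_n)f_n\to\Pi_R(v)f$ in $L^1$. The truncation errors are $O(1/R)$, uniformly in $n$.

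(ii) Choose a continuous $\tilde g$ with $|\{\tilde g\ne g\}|\le\eta$. For large $n$, the set $\{|g_n-\tilde g|>\eta\}$ has volume at most $2\eta$. Since $\tilde g(S_n)\to\tilde g(S)$ in measure, it remains to let $\eta\to0$. ∎

The next proposition does not use log-concavity. It extends the convergence in measure of Hessians in [8] to arbitrary densities. As in [8], the mechanism is a concavity property of the determinant, but no regularity theory is needed here.

**Proposition 3.2.** *Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $L^1$ be probability densities with bounded second moments. Then $T_n\to T$ and $A_n\to A$ in $\mu$-measure. The densities and momenta of the interpolations converge in total variation, uniformly in $t\in[0,1]$.*

*Proof.* The maps $T_n,A_n$ are defined a.e. on $U_n=\{\mu_n>0\}$, and $\mu(U_n)\to1$, so their values elsewhere do not matter. Convergence of functions below is in $\mu$-measure.

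By (F2) and Lemma 3.3(i), $T_n\to T$. Condition (3.5) holds for $T_n$, because
$$\mu(T_n\in E)\le\nu(E)+\|\mu_n-\mu\|+\|\nu_n-\nu\|.$$
Thus $\nu_n(T_n)\to\nu(T)>0$, and (2.3) gives $\det A_n\to\det A$.

For any convex $\psi$ that is finite $\mu$-a.e. on $U_n$, and any $R>0$, (2.2) yields
$$\mu(U_n\cap\{\nabla\psi\in E\})\le R|E|+\mu(U_n\cap\{\mu>R\det\nabla^2\psi\}). \tag{3.6}$$
The midpoint $\bar T_n=(T+T_n)/2$ has derivative $\bar A_n=(A+A_n)/2$, and $\det\bar A_n\ge2^{-d}\det A$. By (3.6) it satisfies (3.5), so $\nu(\bar T_n)\to\nu(T)$. Define
$$q_n=\frac{\nu(\bar T_n)\sqrt{\det A\det A_n}}{\mu},\qquad r_n=\frac{\det\bar A_n}{\sqrt{\det A\det A_n}}=\prod_i\frac{1+c_{n,i}}{2\sqrt{c_{n,i}}},$$
where the $c_{n,i}$ are the eigenvalues of $A^{-1}A_n$. Then $q_n\to1$ and $r_n\ge1$, while (2.2) gives $\int_{U_n}q_nr_n\,d\mu\le1$. By Fatou's lemma, $\int_{U_n}q_n(r_n-1)\,d\mu\to0$. Hence $r_n\to1$. Every factor of $r_n$ is at least $1$, so $c_{n,i}\to1$ for each $i$. This proves $A_n\to A$.

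Now let $t_n\to t$ and $S_n=(T_n)_{t_n}$, and denote the interpolants by $\varrho^n$ and $\varrho$. We have $S_n\to T_t$ and $\det(A_n)_{t_n}\to\det A_t>0$. By (2.3), $\varrho^n_{t_n}(S_n)\to\varrho_t(T_t)$. By (3.6) and Lemma 3.3(ii), also $\varrho_t(S_n)\to\varrho_t(T_t)$. Therefore
$$\|\varrho^n_{t_n}-\varrho_t\|=2\int\Big(1-\frac{\varrho_t(S_n)}{\varrho^n_{t_n}(S_n)}\Big)_+d\mu_n\to0 .$$
The joint law of position and velocity at time $t_n$ is the image of the optimal plan under $(e_{t_n},y-x)$. So (F2) and Lemma 3.3(i) give convergence of the momenta.

The same statements for constant sequences of marginals show that the limit is norm-continuous in $t$. Uniform convergence follows by compactness of $[0,1]$. ∎

**Theorem 3.1.** *Let $D$ be closed and convex, and let $\rho_0,\rho_1$ have finite second moments, with $\rho_1$ absolutely continuous.*

*(i) If $\rho_0$ is absolutely continuous, then*
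$$\lim_{\alpha\to\infty}\ \sup_{0\le t\le1}\big(\|\rho_t^\alpha-\rho_t\|+\|m_t^\alpha-m_t\|\big)=0 .$$

*(ii) If $\rho_1$ is log-concave and $\rho_0$ is arbitrary, then $\|\rho_t^\alpha-\rho_t\|+\|m_t^\alpha-m_t\|\to0$ for every $t\in(0,1]$.*

*In both cases $\int_0^1(\|\rho_t^\alpha-\rho_t\|+\|m_t^\alpha-m_t\|)\,dt\to0$.*

*Proof.* By (3.1) and Pinsker's inequality, $\rho_1^\alpha\to\rho_1$ in $L^1$, with bounded second moments. Part (i) follows from Proposition 3.2.

For (ii), suppose that $\|\rho_t^{\alpha_n}-\rho_t\|>c>0$ along some sequence $\alpha_n\to\infty$. By (3.4), there are $\tau_n\to0$ such that $f_n=\rho_t^{\alpha_n,\tau_n}$ satisfies $\|f_n-\rho_t\|>c$. By (F2), $f_n\to\rho_t$ weakly as measures.

Apply Lemma 3.2 with $\mu=\mu'=\rho_{\tau_n}$. It gives random vectors $Z_n\sim\rho_t$ and $Z_n'\sim f_n$ such that $f_n(Z_n')/\rho_t(Z_n)\to1$ in probability. In particular the variables $f_n(Z'_n)$ are tight, which means that $(f_n)$ is uniformly integrable. So $f_n\to\rho_t$ weakly in $L^1$.

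We conclude by strict convexity, as in [24]. For $U(r)=r^2/(1+r)$,
$$\int U(f_n)=\mathbb E\frac{f_n(Z_n')}{1+f_n(Z_n')}\to\int U(\rho_t).$$
Since $U'$ is bounded,
$$\int\frac{(f_n-\rho_t)^2}{(1+f_n)(1+\rho_t)^2}=\int\big(U(f_n)-U(\rho_t)-U'(\rho_t)(f_n-\rho_t)\big)\to0 .$$
A subsequence of $f_n$ thus converges to $\rho_t$ a.e., and hence in $L^1$ by Scheffé's lemma. This is a contradiction.

The momenta converge by (F2) and Lemma 3.3(i). The last assertion follows by dominated convergence, since $\|m_t^\alpha\|$ and $\|m_t\|$ are at most $W$. ∎

### 3.3 Rates of convergence

Lemma 3.2 compares two densities at different points. To compare them at the same point, we use a pointwise inequality of Hajłasz type [15], proved in Appendix A.

**Lemma 3.4.** *For every Borel $\Phi\in L^2(\mathbb R^d;\mathbb C)$ and $r>0$, there is $G:\mathbb R^d\to[0,\infty]$ with $\|G\|_2\le C\,\Omega_\Phi(r)$ and*
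$$|\Phi(x)-\Phi(y)|\le\Big(1+\frac{|x-y|}r\Big)\big(G(x)+G(y)\big)\qquad\text{for all }x,y .$$

**Proposition 3.3.** *In the setting of Lemma 3.2, with $\kappa>0$ and $0<t\le1$,*
$$\|\varrho_t'-\varrho_t\|\le C\big(\sqrt d\,\varepsilon+\omega_{\varrho_t}(t\varepsilon/\sqrt\kappa)\big).$$

*Proof.* We may assume $0<\varepsilon<\infty$. Put
$$a=\varrho_t(T_t),\qquad a'=\varrho_t'(T_t'),\qquad u=\min\{1,|\log(a'/a)|\}.$$
The measure $\mu'-\lambda$ has mass at most $d_H(\mu,\mu')$, so
$$\tfrac12\|\varrho'_t-\varrho_t\|=\int\Big(1-\frac{\varrho_t(T_t')}{a'}\Big)_+d\mu'\le\varepsilon+\int\Big(1-\frac{\varrho_t(T_t')}{a'}\Big)_+d\lambda .$$
Take $G$ from Lemma 3.4 for $\Phi=\sqrt{\varrho_t}$ and $r=t\varepsilon/\sqrt\kappa$.

Where $u=1$, the last integrand is at most $u$. Where $u<1$, we have $a'\le ea$. There the inequality $(1-pq^2)_+\le(1-p)_++2|1-q|$, valid for $p,q\ge0$, bounds the integrand by
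$$u+\frac{2|\Phi(T_t')-\Phi(T_t)|}{\sqrt a}\le u+C\Big(1+\frac{t|T'-T|}r\Big)\Big(\frac{G(T_t)}{\sqrt a}+\frac{G(T_t')}{\sqrt{a'}}\Big).$$
Since $T_t$ pushes $\mu$ to $\varrho_t$, we have $\int G(T_t)^2a^{-1}d\mu\le\|G\|_2^2$. The same holds with primes. By Lemma 3.2, $\int u\,d\lambda\le C\sqrt d\,\varepsilon$ and $t\|T'-T\|_{L^2(\lambda)}\le Cr$. The Cauchy–Schwarz inequality gives the result. ∎

Next we bound the modulus of $\rho_t$ by that of the data. Comparing a density with its translates is Kolesnikov's method [17], and for $s=1$ the estimate is closely related to his bounds on third derivatives. The additional difficulty is to exclude small gaps in $\rho_t$, which may come from sets of very small $\rho_0$-measure. This is done in Step 2.

**Proposition 3.4.** *Let $\rho_1$ be $\kappa$-log-concave with $\kappa>0$. Suppose that $\rho_0$ is a density with $\omega_{\rho_0}(r)\le Kr^s$ for all $r>0$, where $\frac12<s\le1$. Then for $0<t<1$,*
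$$\omega_{\rho_t}(r)\le C_s\,dK\Big(\frac r{1-t}\Big)^s .$$

*Proof.* Let $\mu$ be the convolution of $\rho_0$ with the density proportional to $\exp(-n\sqrt{1+|x|^2})$. Then $|\nabla\log\mu|\le n$ and $-\nabla^2\log\mu\le nI$. Joint convexity of $d_H^2$ gives $\omega_\mu\le\omega_{\rho_0}$. Let $f$ be the interpolant from $\mu$ to $\rho_1$ at time $t$. By Proposition 3.2, it suffices to prove the bound for $f$, uniformly in $n$.

Caffarelli's contraction theorem ([4], see also [17, Section 6]) states that the Brenier map $T$ from a density with $-\nabla^2\log\mu\le nI$ to a $\kappa$-log-concave density is $\sqrt{n/\kappa}$-Lipschitz. Nonsmooth targets are covered by Gaussian smoothing and (F2). Hence $T_t$ is a bi-Lipschitz bijection of $\mathbb R^d$, and its inverse is $(1-t)^{-1}$-Lipschitz. By (2.3), we may take $f>0$ everywhere. Write
$$L_h(z)=\log\frac{f(z+h)}{f(z)},\qquad Q=\frac{dK^2}{(1-t)^{2s}} .$$

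*Step 1: bounded increments.* We claim that for every $M\ge1$,
$$\int_{\{|L_h|\le M\}}L_h^2\,\max\{f(z),f(z+h)\}\,dz\le C_MQ|h|^{2s}. \tag{3.7}$$
Let $w=\log f(T_t)=\log\mu-\log\det A_t$ and $\Phi=\sqrt\mu\,e^{iw/M}$. The translate $\mu'=\mu(\cdot+k)$ has Brenier map $T(\cdot+k)$, and the corresponding function $w$ is $w(\cdot+k)$. Moreover,
$$|\Phi(\cdot+k)-\Phi|\le|\sqrt{\mu'}-\sqrt\mu|+2\sqrt{\min(\mu,\mu')}\,\min\{1,|w(\cdot+k)-w|\}.$$
Lemma 3.2 therefore gives $\Omega_\Phi\le C\sqrt d\,\omega_\mu$.

Take $G$ from Lemma 3.4 with $r=|h|/(1-t)$, so that $\|G\|_2^2\le CQ|h|^{2s}$. The points $x=T_t^{-1}(z)$ and $x'=T_t^{-1}(z+h)$ satisfy $|x-x'|\le r$. If $|L_h(z)|\le M$, then
$$\frac{|L_h(z)|}{2M}\le|e^{iw(x')/M}-e^{iw(x)/M}|\le\frac{2|\Phi(x')-\Phi(x)|}{\max\{|\Phi(x)|,|\Phi(x')|\}}\le\frac{4G(x)}{\sqrt{\mu(x)}}+\frac{4G(x')}{\sqrt{\mu(x')}} .$$
On this set, $f(z)$ and $f(z+h)$ agree up to a factor $e^M$. Also $\int (G^2/\mu)(T_t^{-1}z)f(z)\,dz=\|G\|_2^2$. Squaring and integrating proves (3.7).

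*Step 2: large increments.* Put
$$b(h)=\int_{\{|L_h|>1\}}|f(z+h)-f(z)|\,dz.$$
Since $\log\mu$ is Lipschitz and $\log\det A_t$ is bounded, $L_h$ is essentially bounded, uniformly for $|h|\le1$. So (3.7) gives $b(h)=O(|h|^{2s})$ as $h\to0$, with a constant that may depend on $n$. We now remove this dependence.

Because $s>\frac12$, we can fix $\eta\in(0,\frac14)$ with $q=2/(1-4\eta)<4^s$. Let $|L_h(z)|>1$, and split the increment from $z$ to $z+h$ at the midpoint. At most one half has logarithmic increment of size at most $\eta$. On such a half, $f$ changes by at most
$$2\eta\max\{f(z),f(z+h)\}\le4\eta|f(z+h)-f(z)|.$$
Absorbing this term and using (3.7) with $M=1$, we obtain
$$b(h)\le q\int_{\{|L_{h/2}|>\eta\}}|f(z+h/2)-f(z)|\,dz\le q\Big(b(h/2)+\frac{CQ}\eta|h/2|^{2s}\Big).$$
Iterate this inequality. Since $q^jb(2^{-j}h)\to0$ and $\sum_j(q4^{-s})^j<\infty$, we get $b(h)\le C_sQ|h|^{2s}$.

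The two steps give $\|\sqrt f(\cdot+h)-\sqrt f\|_2^2\le C_sQ|h|^{2s}$. To finish, set $h=r\xi$ and use $\mathbb E|\xi|^{2s}\le d$. ∎

**Theorem 3.2.** *Let $\rho_1$ be $\kappa$-log-concave with $\kappa>0$, let $\rho_0$ be any probability measure with finite second moment, and put $\delta=W/(\kappa\alpha)$.*

*(i) For $0<t\le1$,*
$$\|\rho_t^\alpha-\rho_t\|\le C\big(\sqrt{d\kappa}\,\delta+\omega_{\rho_t}(t\delta)\big).$$

*(ii) If $\rho_0$ is a density with $\omega_{\rho_0}(r)\le Kr^s$ for all $r>0$, where $\frac12<s\le1$, then for $0<t<1$,*
$$\|\rho_t^\alpha-\rho_t\|\le C\sqrt{d\kappa}\,\delta+C_s\,dK\Big(\frac{t\delta}{1-t}\Big)^s .$$

*(iii) Let $\pi$ be the optimal plan from $\rho_0$ to $\rho_1$. For $0<t<1$ and $R>0$,*
$$\|m_t^\alpha-m_t\|\le\frac{4\delta}{1-t}+R\|\rho_t^\alpha-\rho_t\|+2\int(|y-x|-R)_+\,d\pi .$$

*Proof.* (i) Apply Proposition 3.3 at time $t_\tau$, with $\mu=\mu'=\rho_\tau$, $\nu=\rho_1$ and $\nu'=\rho_1^\alpha$. By (3.2), $\varepsilon\le\sqrt{2\kappa}\,\delta$. The reference interpolant is $\rho_t$ for every $\tau$, and $t_\tau\le t$. So (3.4) gives the claim.

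(ii) Combine (i) with Proposition 3.4.

(iii) By Lemma 3.1 and (3.2), the Brenier maps from $\rho_\tau$ to $\rho_1$ and to $\rho_1^\alpha$ differ by at most $2\delta$ in $L^2(\rho_\tau)$. Let $\tau\to0$ along a subsequence. By tightness and (F2), we obtain a triple $(X,Y,Y')$ such that $(X,Y)\sim\pi$, the pair $(X,Y')$ is optimal from $\rho_0$ to $\rho_1^\alpha$, and $\mathbb E|Y'-Y|^2\le4\delta^2$.

Let $\pi$ be concentrated on $\partial\phi$. The resolvent $J=((1-t)\mathrm{Id}+t\partial\phi)^{-1}$ is defined everywhere and is $(1-t)^{-1}$-Lipschitz. We may take $v_t(z)=(z-J(z))/t$. With $Z=e_t(X,Y)$ and $Z'=e_t(X,Y')$,
$$|v_t^\alpha(Z')-v_t(Z')|=\frac{|J(Z')-J(Z)|}t\le\frac{|Y'-Y|}{1-t}.$$
Consequently,
$$\|\Pi_R(v_t^\alpha)\rho_t^\alpha-\Pi_R(v_t)\rho_t\|\le\frac{2\delta}{1-t}+R\|\rho_t^\alpha-\rho_t\|.$$
The two truncation errors are $\mathbb E(|Y-X|-R)_+$ and $\mathbb E(|Y'-X|-R)_+$. The second exceeds the first by at most $2\delta$. ∎

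In particular, finite Fisher information of the data gives the rate $1/\alpha$. If $D$ is bounded, the choice $R=\operatorname{diam}D$ gives the momenta the same rates as the densities.

### 3.4 Optimality of the rates and role of the assumptions

**Theorem 3.3.** *Let $\rho_1=\gamma$ be the standard Gaussian on $\mathbb R^d$, and fix $t\in(0,1)$ and $s\in[0,1]$. There are $c,K>0$ with the following property. For every large $\alpha$, some smooth positive density $\rho_0$ satisfies $W\le2$, $\omega_{\rho_0}(r)\le Kr^s$ for all $r>0$, and*
$$\|\rho_t^\alpha-\rho_t\|\ge c\,\alpha^{-s}.$$

Thus every exponent in Theorem 3.2(ii) is optimal over its class of data. The case $s=0$ shows that no rate can depend on $W$, $\kappa$, $d$ and $t$ alone.

*Proof.* Write $\bar\mu$ for the mean of a measure $\mu$, and $\mu^\circ$ for its centered version. Then
$$W_2^2(\mu,\sigma)+\alpha\mathbb{KL}[\sigma\|\gamma]=W_2^2(\mu^\circ,\sigma^\circ)+\alpha\mathbb{KL}[\sigma^\circ\|\gamma]+|\bar\mu-\bar\sigma|^2+\tfrac\alpha2|\bar\sigma|^2 . \tag{3.8}$$
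Put $\beta=2/(2+\alpha)$. By (3.8), translating the data by a vector $a$ translates $\rho_1^\alpha$ by $\beta a$. It therefore translates $\rho_t^\alpha$ by $(1-t+t\beta)a$, while $\rho_t$ moves by $(1-t)a$. Let $\mathcal E(\mu)$ be the error $\|\rho_t^\alpha-\rho_t\|$ for the data $\mu$. The triangle inequality gives
$$\mathcal E(\mu)+\mathcal E(\mu(\cdot-a))\ge\|\rho_t(\cdot-t\beta a)-\rho_t\|, \tag{3.9}$$
where $\rho_t$ is the interpolant from $\mu$ to $\gamma$.

It suffices to treat $d=1$, since the other coordinates can be taken standard Gaussian. Set
$$a=1,\qquad k=\frac\pi{t\beta},\qquad b=\frac{k^{-s}}4,\qquad T(x)=x+\frac bk\sin kx,\qquad\mu=\gamma(T)\,\partial_xT .$$
Then $T$ is the Brenier map from $\mu$ to $\gamma$, and $W_2(\mu,\gamma)\le1$. From the formula for $\mu$,
$$\|\partial_x\sqrt\mu\|_2\le C(1+bk)\le Ck^{1-s},\qquad\|\sqrt\mu-\sqrt\gamma\|_2\le Cb.$$
Use the first bound for $r\le1/k$, the second for $1/k\le r\le1$, and $\omega_\mu\le\sqrt2$ for $r\ge1$. This gives $\omega_\mu(r)\le Cr^s$.

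Define a smooth $2\pi$-periodic function $p$ by $p(u+b\sin u)=\cos(u+tb\sin u)$. Then $\int\cos(kz)\,d\rho_t=\int p(ky)\,d\gamma$. Because $\int_0^{2\pi}\cos(u+tb\sin u)(1+tb\cos u)\,du=0$, the mean of $p$ equals
$$\frac{(1-t)b}{2\pi}\int_0^{2\pi}\cos(u+tb\sin u)\cos u\,du\ge(1-t)b\Big(\frac12-b\Big)\ge\frac{(1-t)b}4 .$$
The other Fourier modes of $p$ contribute at most $2\sum_{j\ge1}e^{-j^2k^2/2}$ to $\int p(ky)\,d\gamma$. Hence $\int\cos(kz)\,d\rho_t\ge(1-t)b/8$ for large $\alpha$.

A shift by $t\beta=\pi/k$ changes the sign of $\cos kz$, so the right side of (3.9) is at least $(1-t)b/4$. Since $k$ is of order $\alpha$, one of $\mu$ and $\mu(\cdot-1)$ has the required properties. ∎

The next two examples show that neither standing assumption can be dropped from Theorem 3.1.

**Example 3.1 (singular target).** Let $\xi$ be a standard normal variable. In $\mathbb R^2$, let $\rho_0$ be the law of $(\xi+1,\xi)$ and $\rho_1$ the law of $(\xi,0)$. Every terminal measure of finite cost lies on the first axis, so the problem reduces to the first coordinate. By (3.8), $\rho_t^\alpha$ is the law of $(\xi+1-t+t\beta,(1-t)\xi)$, and $\rho_t$ is obtained by setting $\beta=0$. For $0<t<1$ these measures lie on disjoint lines. Thus $\|\rho_t^\alpha-\rho_t\|=2$ for all $\alpha$.

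**Example 3.2 (nonconvex domain).** Let $D=-D\subset\mathbb R^2$ be the closure of a smooth bounded domain with $0\notin D$, made of a ring around the origin and two chambers $\pm B$. Each chamber is joined to the ring only by a corridor, part of which is a thin half annulus. If the half annuli are thin enough, every shortest path from $B$ to $-B$ passes through the midpoints $p$ and $-p$ of their inner arcs. Let $\rho_0$ and $\rho_1$ be uniform on $B$ and $-B$.

Let $\Gamma:[0,L]\to D$ be a unit-speed shortest path from $p$ to $-p$. Then $u\mapsto-\Gamma(L-u)$ is another one. The two are disjoint near $u=L/2$, because $\Gamma(L/2)\ne0$.

By the superposition principle [2, Theorem 8.2.1], minimizers of $F_\alpha$ are obtained by moving a minimizing plan for the squared intrinsic distance $d_D^2$ along shortest paths. Each particle may choose either route. The cost is $(a+L+a')^2$, where $a=d_D(x,p)$ and $a'=d_D(-p,y)$. The law of $a$ has no atoms, so optimality makes $a'$ a nonincreasing function of $a$. At a given time, the position along a route therefore determines $a$.

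Choose the route according to the $n$th binary digit of the quantile level of $a$. Two different values of $n$ send half of the mass along different routes. For each $\alpha$ we thus get infinitely many minimizers whose mutual distances in $\int_0^1\|\cdot\|\,dt$ are at least some $c>0$ independent of $\alpha$. We can then choose inductively, for $\alpha=1,2,\dots$, minimizers that are pairwise at least $c/2$ apart. No subsequence of them converges in norm.

## 4 Joint convergence in the large data limit

In applications only independent samples $X_1,\dots,X_N$ of $\rho_0$ are known. Their empirical measure is singular, so we add to each sample a uniform noise of radius $h$. Let $D=\mathbb R^d$, let $\chi_h$ be the uniform density on the ball $B_h$, and put
$$\hat\rho_0=\frac1N\sum_{i=1}^N\chi_h(\cdot-X_i).$$
Let $(\hat\rho^\alpha,\hat m^\alpha)$ solve (2.1) with $\hat\rho_0$ in place of $\rho_0$.

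**Theorem 4.1.** *Let $\rho_0,\rho_1$ be densities with finite second moments.*

*(i) If $h_N\to0$, $Nh_N^d\to\infty$ and $\alpha_N\to\infty$, then almost surely*
$$\sup_{0\le t\le1}\big(\|\hat\rho_t^{\alpha_N}-\rho_t\|+\|\hat m_t^{\alpha_N}-m_t\|\big)\to0 .$$

*(ii) Suppose that $\rho_1$ is $\kappa$-log-concave with $\kappa>0$, and that $\rho_0$ has compact support and finite Fisher information. Take $h=N^{-1/(d+2)}$. Then for all $N\ge1$, $\alpha>0$ and $0<t<1$,*
$$\mathbb E\|\hat\rho_t^\alpha-\rho_t\|\le\frac{C_{d,\rho_0,\rho_1}}{1-t}\big(\alpha^{-1}+N^{-1/(d+2)}\big).$$

*Proof.* (i) Devroye's theorem [10] states that, under these conditions on $h_N$, the kernel estimate of any density converges to it in $L^1$ almost surely. By the strong law of large numbers, the second moments of $\hat\rho_0$ are almost surely bounded. Then (3.1), applied to $\hat\rho_0$, shows that $\hat\rho_1^{\alpha_N}\to\rho_1$ in $L^1$ with bounded second moments. Proposition 3.2 applies.

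(ii) Let $\bar\rho=\rho_0*\chi_h$. Joint convexity gives $d_H(\bar\rho,\rho_0)\le h\|\nabla\sqrt{\rho_0}\|_2$. Since $\operatorname{Var}\hat\rho_0(x)\le\bar\rho(x)/(N|B_h|)$,
$$\mathbb E\,d_H^2(\hat\rho_0,\bar\rho)\le\int_{\{\bar\rho>0\}}\frac{\operatorname{Var}\hat\rho_0}{\bar\rho}\le\frac{|\operatorname{supp}\rho_0+B_1|}{N|B_h|}.$$
Hence $\mathbb E\,d_H(\hat\rho_0,\rho_0)=O(N^{-1/(d+2)})$.

The support of $\hat\rho_0$ lies in a fixed bounded set, so (3.2) gives $\mathbb{KL}[\hat\rho_1^\alpha\|\rho_1]=O(\alpha^{-2})$ with a deterministic constant. Apply Proposition 3.3 to the pairs $(\rho_0,\rho_1)$ and $(\hat\rho_0,\hat\rho_1^\alpha)$, bound $\omega_{\rho_t}$ by Proposition 3.4 with $s=1$, and take expectations. ∎

Once $\alpha\ge N^{1/(d+2)}$, each intermediate density is therefore estimated at the usual nonparametric rate for a density with one derivative.

## 5 Conclusion and discussion

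On convex domains, the minimizers of OT-Flow converge to optimal transport in total variation, with no need to pass to subsequences. The result covers the setting used in practice, namely a Gaussian target on $\mathbb R^d$ and possibly singular data. For data of smoothness $s\in(1/2,1]$, the worst-case density error at a fixed intermediate time is of exact order $\alpha^{-s}$.

Three questions are left open. First, we do not know whether Theorem 3.1(ii) holds for every absolutely continuous target. Second, for $s\le1/2$ we have the lower bound of Theorem 3.3, but our upper bound involves the modulus of $\rho_t$ rather than that of the data. Third, all our results concern exact minimizers over all velocity fields. The example in the introduction shows that a small excess loss alone does not control the intermediate densities, so an extension to trained networks would need further information on their Jacobians.

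## Appendix A. Proof of the pointwise inequality

We prove Lemma 3.4. The use of the heat semigroup to obtain dimension-free constants follows Ambrosio, Bruè and Trevisan [1].

Let $P_u\Phi(x)=\mathbb E\,\Phi(x+u\xi)$ and $\Psi=P_r\Phi$. Jensen's inequality gives $\|\Phi-\Psi\|_2\le\Omega_\Phi(r)$. Plancherel's theorem and the inequality $ae^{-a}\le2(1-e^{-a/2})$ give $r\|\nabla\Psi\|_2\le\Omega_\Phi(r)$. Define
$$G_1=\Big(\int_0^\infty u\,|\Delta P_u\Psi|^2du\Big)^{1/2},\qquad G_2=\Big(\sup_{u>0}P_u|\nabla\Psi|^{3/2}\Big)^{2/3}.$$
By Plancherel's theorem, $\|G_1\|_2^2=\frac12\|\nabla\Psi\|_2^2$. Stein's maximal theorem [21, Chapter III] states that $g\mapsto\sup_uP_u|g|$ is bounded on $L^p$ for $p>1$, with a constant depending only on $p$. Taking $p=4/3$ gives $\|G_2\|_2\le C\|\nabla\Psi\|_2$.

Let $h=|x-y|>0$. Since $\partial_uP_u\Psi=u\Delta P_u\Psi$, the Cauchy–Schwarz inequality gives $|\Psi-P_h\Psi|\le hG_1$ everywhere.

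For $z$ on the segment $[x,y]$, the density of $N(z,h^2I)$ with respect to $N(x,h^2I)$ has $L^3$ norm $\exp(|z-x|^2/h^2)\le e$. Hölder's inequality then yields
$$|\nabla P_h\Psi(z)|\le P_h|\nabla\Psi|(z)\le e\,G_2(x).$$
Therefore $|\Psi(x)-\Psi(y)|\le h\,(G_1(x)+G_1(y)+eG_2(x))$. The function $G=|\Phi-\Psi|+r(G_1+eG_2)$ has the required properties. ∎
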